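\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Counting the Switches in Cycles\\ Through a Generic Stasis Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\emp}[1]{\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let finitely many smooth flows on $\R^n$ have a stasis point at
which their velocities satisfy only one linear relation. Generically, the
least number of switches in a cycle of period at most $T$ passing exactly
through this point has order $T^{-d}$ as $T\to0$, where $d\ge0$ is an integer
that is positive in high dimensions. For two generic flows this number is
asymptotic to an explicit constant times $T^{3-n}$ when $n\ge4$, and it is
found exactly for small $T$ when $n=3$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
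\section{Flows, Stasis Points and Cycles Through Them}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $f_1,\ldots,f_r$, $r\ge2$, be $C^\infty$ vector fields near $0\in\R^n$.
A trajectory of
$$x'\in\{f_1(x),\ldots,f_r(x)\}$$
on a compact time interval consists of finitely many \emp{arcs}, each following
one flow. An \emp{$N$-cycle} is a periodic trajectory with $N$ switches per
period.

Put $b_i=f_i(0)$. The origin is a \emp{stasis point} if
$$k_1b_1+\cdots+k_rb_r=0\qquad\hbox{with } k_i>0,\quad k_1+\cdots+k_r=1.$$
It is \emp{simple} if the $b_i$ span a space $G$ of dimension $r-1$. For two
flows this says that $b_1$ and $b_2$ are non-zero and point in opposite
directions. Throughout, the origin is a simple stasis point. A statement holds
\emp{generically} if, for fixed $n$, $r$ and weights $k_i$, it holds whenever
the $2$-jet of $(f_1,\ldots,f_r)$ at $0$ lies in a certain open dense subset of
the jets having a simple stasis point with these weights.

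Johnson \cite{johnson1,johnson2} proved that a generic stasis point has small
$r$-cycles arbitrarily close to it. These cycles need not touch it. We ask how
many switches it takes to pass through the point itself. The
\emp{switching number} is
$$N(T)=\min\{N:\hbox{ some $N$-cycle of period at most $T$ passes through }0\},$$
with $N(T)=\infty$ if there is no such cycle.

We prove that generically $N(T)$ has order $T^{-d}$ as $T\to0$, for an integer
$d=n/\binom r2+O(r)$ (Theorem~\ref{generic}). For two generic flows we find the
leading constant when $n\ge4$ (Theorem~\ref{sharp}) and the exact value for
small $T$ when $n=3$ (Theorem~\ref{three}). For example, take
$$f_{1},f_2=(\pm1,\ x_1,\ \ldots,\ x_{n-2},\ x_{n-1}+\nu x_1^2).$$
In $\R^3$, if $|\nu|>3/2$ is not a half-integer, then for small $T$ the
switching number is twice the integer nearest to $|\nu|$. In $\R^4$, if
$\nu\ne0$, then $N(T)=4\sqrt{15}\,|\nu|/T+O(1)$.

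The letters $c$ and $C$ denote positive constants that may depend on the flows
but not on $T$ or on the trajectory.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Loops in the Switching}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $f=\sum k_if_i$ and $A=Df(0)$, so that $f(0)=0$. The only linear relation
among the $b_i$ is also satisfied by the fields $f_i-f$. Hence there is a linear
map $v\mapsto g_v$ from $G$ to vector fields with $g_{b_i}=f_i-f$, and it
satisfies $g_v(0)=v$.

A \emp{path} of duration $T$ is a continuous piecewise linear $v:[0,T]\to G$
with $v(0)=0$ and $v'\in\{b_1,\ldots,b_r\}$. Paths correspond to trajectories
from the origin through the equation $x'=f(x)+g_{v'}(x)$. A \emp{loop} is a path
with $v(T)=0$. Any $\xi\in G$ can be written
\begin{equation}\label{join}
\xi=\sum t_i(\xi)\,b_i,\qquad 0\le t_i(\xi)\le C|\xi|,\qquad t_i\hbox{ continuous},
\end{equation}
by choosing coefficients linear in $\xi$ and adding a large multiple of
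$|\xi|k_i$.

With the convention $[X,Y]=DY\cdot X-DX\cdot Y$, define for $v,u\in G$
$$B(v,u)=\big[g_v,\,f+\tfrac12g_u\big](0),\qquad
Q(v,u)=\big[g_v,[g_v,\,\tfrac12f+\tfrac13g_u]\big](0),$$
and for a path $v$
$$B[v]=\int_0^TB(v,v')\,dt,\qquad Q[v]=\int_0^TQ(v,v')\,dt,\qquad
\|v\|^2=\int_0^T|v|^2\,dt.$$
Note that $B$ is linear and $Q$ is quadratic in the first argument. The values
of $B$ lie in the span $H$ of the brackets $[f_i,f_j](0)$.

Our first lemma says when a trajectory closes up. It uses Goh's transformation
\cite{goh}. Expansions of this type are standard in the study of local
controllability; see for instance \cite{bm}.

\begin{lemma}\label{closing}
To each path $v$ of small duration $T$ one can assign $E(v)\in\R^n$ so that the
corresponding trajectory has $x(T)=0$ if and only if $E(v)=0$, and
\begin{equation}\label{E}
E(v)=v(T)+\int_0^Te^{(T-t)A}B(v,v')\,dt+Q[v]+O(T\|v\|^2).
\end{equation}
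The constant in the remainder does not depend on the number of arcs. The map $E$
is continuous on continuous families of paths with boundedly many arcs.
\end{lemma}

\begin{proof}
Let $\Phi_v$ be the time-one map of $g_v$. The derivative of $v\mapsto\Phi_v(0)$
at $v=0$ is the inclusion of $G$. After a change of coordinates tangent to the
identity, which does not affect $A$, $B$ or $Q$, we may assume $\Phi_v(0)=v$ for
small $v$.

Write $x(t)=\Phi_{v(t)}(y(t))$ and $u=v'$. By variation of constants, the
derivative of $\Phi_v(y)$ with respect to $v$ in the direction $u$ is
$D\Phi_v(y)\int_0^1(\Phi_{sv}^*g_u)(y)\,ds$. Hence $y$ follows the vector field
$$\Phi_v^*(f+g_u)-\int_0^1\Phi_{sv}^*g_u\,ds
=f+\big[g_v,f+\tfrac12g_u\big]+\big[g_v,[g_v,\tfrac12f+\tfrac13g_u]\big]+O(|v|^3).$$
Thus $y(0)=0$ and
$$y'=Ay+B(v,v')+Q(v,v')+O\big(|y|^2+|v||y|+|v|^3\big).$$
We have $|v|\le CT$, and Gronwall's inequality gives
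$|y|\le C\int_0^T|v|\le CT^{1/2}\|v\|$. So the remainder has integral
$O(T\|v\|^2)$. Apply variation of constants, using
$e^{(T-t)A}Q=Q+O(T|v|^2)$. This gives \eqref{E} for $E(v)=v(T)+y(T)$.

Finally, $x(T)=0$ exactly when $y(T)=\Phi_{-v(T)}(0)=-v(T)$. Continuity follows
from the continuous dependence of $x(T)$ on the durations of the arcs.
\end{proof}

We use three operations on loops. Under \emp{concatenation}, the durations and
the vectors $B[v]$ and $Q[v]$ add. The \emp{scaling} $v_h(t)=hv(t/h)$ multiplies
these three quantities by $h$, $h^2$ and $h^3$. The \emp{reversal}
$t\mapsto-v(T-t)$ is again a loop, and it changes the sign of $B[v]$.

\begin{lemma}\label{span}
The vectors $B[v]$, where $v$ ranges over loops, span $H$.
\end{lemma}

\begin{proof}
Let the $p$th arc of the loop have velocity $b_{i_p}$ and duration $\tau_p$. Put
$X(t)=tf+g_{v(t)}$, so that $X'=f_{i_p}$ on that arc. Integration by parts gives
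$$B[v]=\frac12\int_0^T[X,X'](0)\,dt
=\frac12\sum_{p<q}\tau_p\tau_q\,[f_{i_p},f_{i_q}](0).$$
Using each $b_i$ once for time $k_i$, in any order, produces a loop. Exchanging
adjacent arcs $i$ and $j$ changes $B[v]$ by $\pm k_ik_j[f_i,f_j](0)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Cost of Passing Through Stasis}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

The cycles of \cite{johnson1,johnson2} are found by fixing the switching pattern
and solving for the initial point; see also \cite{zb}. Prescribing the point
brings in local controllability. There Sussmann \cite{suss79} bounded the number
of switches under special bracket conditions. Kawski \cite{kawski} gave a system
with uncontrollable linearization whose control variations need an increasing
number of switches, and Agrachev and Gamkrelidze \cite{ag} developed a theory of
such fast-switching variations. The results below show that, for finitely many
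flows, an unbounded number of switches is the generic situation in high
dimensions, and they give the rate. We know of no earlier determination of this
rate.

The cause is the term $Q[v]$, which tends to push in one direction. This is the
classical quadratic obstruction to controllability \cite{suss83,bm}. It also
underlies the Sheng--Suzuki order barrier for splitting methods with positive
steps \cite{sheng,suzuki}, as explained by Beauchard, Busnot Laurent and Marbach
\cite{blm}. They point out that the terms linear in the control can compensate
for it when the control is small. In our setting $|v'|$ is bounded below, so $v$
can be kept small only by switching often.

Put $S_{-1}=G$ and
$$S_j=G+H+AH+\cdots+A^jH\qquad(j\ge0).$$
A non-zero covector $\ell$ is \emp{semipositive} if $\ell\,Q[v]\ge0$ for all
loops $v$. It is \emp{positive} if $\ell\,Q[v]\ge c\|v\|^2$ for some $c>0$ and
all loops $v$. Suppose that $S_j=\R^n$ for some $j$. Then the \emp{depth} $d$ is
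the largest $j\ge1$ such that a semipositive covector annihilates $S_j$, with
$d=0$ if there is no such $j$. All of these notions depend only on the $2$-jets
of the flows.

\begin{theorem}\label{lower}
If $j\ge1$ and a positive covector annihilates $S_j$, then $N(T)\ge cT^{-j}$ for
small $T$.
\end{theorem}

\begin{proof}
Since $T^{-j}$ is decreasing, it is enough to consider an $N$-cycle through $0$
of period exactly $T$. Its path $v$ has at most $N+1$ arcs and satisfies
$E(v)=0$. The covector $\ell$ annihilates $v(T)$, and $\ell e^{sA}=O(s^{j+1})$
on $H$. So \eqref{E} gives
$$\ell\,Q[v]\le CT^{j+3/2}\|v\|+CT\|v\|^2.$$
It also gives $|v(T)|\le CT^{1/2}\|v\|$. By \eqref{join} we can extend $v$ to a
loop in additional time $O(|v(T)|)$. This does not decrease $\|v\|$, and it
changes $Q[v]$ by $O(|v(T)|^3)=O(T^2\|v\|^2)$. Positivity now yields
$$c\|v\|^2\le CT^{j+3/2}\|v\|+CT\|v\|^2,$$
so $\|v\|\le CT^{j+3/2}$ for small $T$.

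On an arc of duration $\tau$ and velocity $b_i$ we have
$\int|v|^2\ge|b_i|^2\tau^3/12$. The $b_i$ are non-zero, so convexity of $\tau^3$
gives $\|v\|^2\ge cT^3/(N+1)^2$. Comparing the two bounds gives
$N+1\ge cT^{-j}$.
\end{proof}

For the converse, the idea is to fill the time interval with tiny loops, mixed
in slowly varying proportions.

\begin{theorem}\label{upper}
Suppose $S_j=\R^n$ for some $j$, and let $d$ be the depth. Then
$N(T)\le CT^{-d}$ for small $T$.
\end{theorem}

\begin{proof}
Let $m=d+1$, so that no semipositive covector annihilates $S_m$. Choose
complements $S_j=S_{j-1}\oplus V_j$ and $\R^n=S_m\oplus F$. Let
$\pi_G,\pi_j,\pi_F$ be the projections of
$\R^n=G\oplus V_0\oplus\cdots\oplus V_m\oplus F$. On $H$ we have
\begin{equation}\label{orders}
\pi_je^{sA}=\frac{s^j}{j!}\pi_jA^j+O(s^{j+1}),\qquad \pi_Fe^{sA}=O(s^{m+1}).
\end{equation}

\emph{The loops.} Write $\tau(v)$ for the duration of a loop. We claim that $0$
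is interior to the convex hull of the points
$$\big(B[v],\pi_FQ[v]\big)/\tau(v)\ \in H\times F.$$
If not, there is a non-zero pair of covectors with
$\ell_1B[v]+\ell_2\pi_FQ[v]\ge0$ for all loops. Scaling with $h\to0$ gives
$\ell_1B[v]\ge0$, reversal gives $\ell_1B[v]=0$, and Lemma~\ref{span} gives
$\ell_1=0$. Then $\ell_2\pi_F$ is semipositive and annihilates $S_m$, a
contradiction.

So $0$ is a strictly positive convex combination of finitely many of these
points which affinely span $H\times F$. Consequently there are finitely many
loops $v^a$, and non-negative affine functions $\omega_a$ on a ball $\mathcal U$
about $0$ in $H\times F$, such that
\begin{equation}\label{mix}
\sum_a\omega_a(\beta,\gamma)\,\big(\tau(v^a),\,B[v^a],\,\pi_FQ[v^a]\big)
=(1,\beta,\gamma)\qquad\hbox{for }(\beta,\gamma)\in\mathcal U.
\end{equation}

\emph{The parameters.} For $\xi\in G$, $\gamma\in F$ and a polynomial
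$\beta:[0,1]\to H$ of degree at most $m$, put
$$\mathcal L(\xi,\beta,\gamma)=\xi+\pi_G\int_0^1\beta\,ds
+\sum_{j=0}^m\pi_jA^j\int_0^1\frac{(1-s)^j}{j!}\beta(s)\,ds+\gamma.$$
The $m+1$ moments of $\beta$ can be prescribed independently and
$\pi_jA^jH=V_j$, so $\mathcal L$ maps onto $\R^n$. Fix a linear right inverse
$\zeta\mapsto(\xi,\beta,\gamma)$. Restrict $\zeta$ to a closed ball $\mathcal B$
about $0$, small enough that $(\beta(s),\gamma)\in\mathcal U$ for all $s$.

\emph{The path.} Let $J$ be a large integer and $h=T^m/J^2$. For real $\mu\ge0$,
by ``$\mu$ copies'' of a loop $v$ we mean $\lfloor\mu\rfloor$ copies of $v_h$
followed by $v_{(\mu-\lfloor\mu\rfloor)h}$. This is a loop depending
continuously on $\mu$. Its duration is $\mu h\tau(v)$, and its vectors $B$ and
$Q$ are $\mu h^2B[v]+O(h^2)$ and $\mu h^3Q[v]+O(h^3)$.

Divide $[0,T]$ into $J$ equal windows. In the $i$th window place, for each $a$
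in turn,
$$\frac{T}{Jh}\,\omega_a\big(\beta(i/J),\gamma\big)$$
copies of $v^a$. By \eqref{mix} these fill the window exactly. Since
$h\le T/J^2$, the loop in this window has
$$B=\frac{hT}{J}\Big(\beta(i/J)+O(1/J)\Big),\qquad
\pi_FQ=\frac{h^2T}{J}\Big(\gamma+O(1/J)\Big).$$
Here and below the constants are independent of $J$ and $\zeta$. After time $T$,
use \eqref{join} to move from $0$ to $hT\xi$ in time $O(hT)$.

The resulting path $v$ depends continuously on $\zeta$. It has duration
$T+O(hT)$ and at most $C(T/h+J)\le CJ^2T^{-d}$ arcs. It satisfies $|v|\le Ch$,
so $\|v\|^2$ and $Q[v]$ are $O(h^2T)$.

\emph{Closing.} Insert \eqref{orders} in \eqref{E}, and on each window replace
the weight multiplying $B(v,v')$ by its value at the right endpoint. This gives
\begin{align*}
\frac{\pi_GE(v)}{hT}&=\xi+\pi_G\int_0^1\beta\,ds+O(1/J+T),\\
\frac{\pi_jE(v)}{hT^{j+1}}&=\pi_jA^j\int_0^1\frac{(1-s)^j}{j!}\beta\,ds
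 +O\big(1/J+T+h/T^j\big),\\
\frac{\pi_FE(v)}{h^2T}&=\gamma+O\big(1/J+T+T^{m+1}/h\big).
\end{align*}
The error $h/T^j\le J^{-2}$ comes from $Q[v]$, and the error $T^{m+1}/h=J^2T$
comes from the second estimate in \eqref{orders}. So the sum $\Psi(\zeta)$ of
all the left sides is continuous and equals $\zeta+O(1/J+J^2T)$.

Fix $J$ large and then take $T$ small. The map $\zeta\mapsto\zeta-\Psi(\zeta)$
sends $\mathcal B$ into itself, and by Brouwer's theorem it has a fixed point.
There $E(v)=0$. Hence $N(2T)\le CT^{-d}$.
\end{proof}

Generically the two bounds meet.

\begin{theorem}\label{generic}
Let $\rho=(n-r+1)/\binom r2$. At a generic simple stasis point of $r$ smooth
flows on $\R^n$, the depth $d$ is defined,
$$cT^{-d}\le N(T)\le CT^{-d}\qquad\hbox{for small }T,$$
and
$$\Big\lfloor\rho-\tfrac23(r+1)\Big\rfloor\le d\le\max\big\{0,\lceil\rho\rceil-2\big\}.$$
In particular $d=\max\{0,n-3\}$ for two flows.
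\end{theorem}

\begin{proof}
Let $M=\binom r2$. As independent data we use the jets of $f$ and of
$g_a=f_a-f$, $1\le a\le r-1$.

The space $H$ is spanned by the $M$ vectors $Ab_a$ and $[g_a,g_{a'}](0)$,
$a<a'$. Hence
$$\dim S_j\le\min\{n,\ r-1+(j+1)M\}.$$
These $M$ vectors can be prescribed freely. Let $\mathbf e_i$ be the standard
basis, with $\mathbf e_i=0$ for $i>n$. Take $b_a=\mathbf e_a$, take the $M$
vectors to be $\mathbf e_r,\ldots,\mathbf e_{r-1+M}$, and let
$A\mathbf e_i=\mathbf e_{i+M}$ for $i\ge r$. Then equality holds for all $j$.
Equality for all $j$ amounts to finitely many maximal rank conditions on
matrices polynomial in the jet, so it holds on an open dense set $\Omega$.

On $\Omega$ the spaces $S_j$ vary continuously, and $S_j=\R^n$ once
$j+1\ge\rho$. This gives the upper bound on $d$. A limit of unit semipositive
covectors is semipositive for the limiting jet, so $d$ is upper semicontinuous
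on $\Omega$.

Let $\Omega'\subset\Omega$ be the set where either $d=0$ or a positive covector
annihilates $S_d$. Theorems~\ref{lower} and~\ref{upper} give both bounds on
$N(T)$ there, the lower one being trivial if $d=0$. A change of size $\epsilon$
in the jet and in $\ell$ changes $\ell\,Q[v]$ by $O(\epsilon\|v\|^2)$. Together
with semicontinuity, this shows that $\Omega'$ is open.

To see that $\Omega'$ is dense, take a jet in $\Omega$ with $d\ge1$ and a
semipositive $\ell$ annihilating $S_d$. Choose $z\in\R^n$ with $\ell z=1$, and
add $\epsilon|x|^2z$ to every $f_i$, where $\epsilon>0$. The $g_v$ and the $S_j$
are unchanged, while $Q[v]$ gains $\epsilon\|v\|^2z$. So $\ell$ becomes
positive. For small $\epsilon$ the depth does not increase, and the new jet lies
in $\Omega'$.

It remains to show $d\ge j$ when $j=\lfloor\rho-\frac23(r+1)\rfloor\ge1$. Let
$Z$ be spanned by $S_j$ and the values at $0$ of the triple brackets of
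$g_1,\ldots,g_{r-1}$. The degree three part of the free Lie algebra on $r-1$
generators has dimension $r(r-1)(r-2)/3=\frac23(r-2)M$. Therefore
$$\operatorname{codim}Z\ge M\Big(\rho-j-1-\tfrac23(r-2)\Big)\ge M.$$
The quadratic map $v\mapsto[g_v,[g_v,f]](0)$ on $G$ has $M$ vector coefficients.
Changing $D^2f(0)$ moves them freely and leaves $Z$ fixed, so for a dense set of
jets they are linearly independent modulo $Z$. For these jets some $\ell$
annihilates $Z$ and satisfies $\ell\,[g_v,[g_v,f]](0)=2|v|^2$. Then
$\ell\,Q[v]=\|v\|^2$, and $d\ge j$. By semicontinuity, $d\ge j$ on all of
$\Omega$.
\end{proof}

One can restrict the size of the cycle instead of its period.

\begin{corollary}
At a generic simple stasis point, the least number of switches in a cycle of any
period that passes through $0$ and stays within distance $\epsilon$ of $0$ has
order $\epsilon^{-d/(d+1)}$ as $\epsilon\to0$.
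\end{corollary}

\begin{proof}
The cycles of Theorem~\ref{upper} have $|v|=O(T^{d+1})$, and hence
$|x|=O(T^{d+1})$ by the proof of Lemma~\ref{closing}. This gives the upper
bound. Conversely, an arc in the $\epsilon$-ball lasts for time $O(\epsilon)$,
so an $N$-cycle there has period at most $CN\epsilon$. Thus either
$N\epsilon\ge c$, or $N\ge c(N\epsilon)^{-d}$ by Theorem~\ref{generic}. Each
alternative gives the lower bound.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharp Counts for Two-Flows}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now let $r=2$ and $n\ge3$. Put $g=f_1-f_2$ and $b=g(0)$, so that $b_1=k_2b$ and
$b_2=-k_1b$. Throughout this section we assume the \emp{Kalman condition} that
$b,Ab,\ldots,A^{n-1}b$ is a basis. Let $\kappa$ be the coefficient of $A^{n-1}b$
in the vector
$$q=\tfrac12\,[g,[g,f]](0).$$
Both the Kalman condition and $\kappa\ne0$ are generic.

Identify $G$ with $\R$ using $b$. Then $B(v,u)=v\,Ab$ and $Q(v,u)=v^2q$. For a
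path of duration $T$ set
$$m=n-2,\qquad\lambda=T^{3-n},\qquad v(t)=T^mw(t/T).$$
Then $w$ is a \emp{zigzag}, meaning a continuous piecewise linear function on
$[0,1]$ with slopes $\lambda k_2$ and $-\lambda k_1$. In this section norms and
inner products are those of $L^2[0,1]$.

We have $e^{sA}Ab=\sum_{j=0}^m\frac{s^j}{j!}A^{j+1}b+O(s^{m+1})$. Divide the
coefficient of $b$ in \eqref{E} by $T^m$, and that of $A^{j+1}b$ by $T^{m+j+1}$.
Up to errors $O(T(\|w\|+\|w\|^2))$, the results are
$$w(1),\qquad\int_0^1\frac{(1-s)^j}{j!}w\,ds\quad(0\le j<m),\qquad
\int_0^1\frac{(1-s)^m}{m!}w\,ds+\kappa\|w\|^2.$$
Let $P_0=1,P_1,\ldots,P_m$ be the orthonormal Legendre polynomials on $[0,1]$.
With the appropriate sign of $P_m$, the polynomial $(1-s)^m/m!-pP_m$ has degree
less than $m$, where
$$p=\frac{m!}{(2m)!\,\sqrt{2m+1}}.$$
After a fixed invertible linear change, the closing equation $E=0$ becomes
$\Psi_T(w)=0$, where
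\begin{multline}\label{Psi}
\Psi_T(w)=\Big(w(1),\ \langle w,P_0\rangle,\ \ldots,\ \langle w,P_{m-1}\rangle,\
\kappa\|w\|^2+p\langle w,P_m\rangle\Big)\\
+O\big(T(\|w\|+\|w\|^2)\big).
\end{multline}

The lower bounds rest on one inequality. If $a>0$, and $z$ is monotone on an
interval $I$ with $|z'|\ge\theta>0$, then
\begin{equation}\label{arc}
\int_I(a^2-z^2)\,ds\le\frac1\theta\int_{-a}^a(a^2-y^2)\,dy=\frac{4a^3}{3\theta}.
\end{equation}

For the upper bounds we need to prescribe the ends of a zigzag. Given
$-\lambda k_1<\xi<\lambda k_2$, put
\begin{align*}
L_\xi(s)&=\max\{-\lambda k_1s,\ \xi-\lambda k_2(1-s)\},\\
U_\xi(s)&=\min\{\lambda k_2s,\ \xi+\lambda k_1(1-s)\}.
\end{align*}
These are zigzags from $0$ to $\xi$ with $L_\xi\le U_\xi$. The \emp{pinning} of a
zigzag $W$ is
$$W^\xi=\max\{L_\xi,\min\{W,U_\xi\}\},$$
which is again a zigzag from $0$ to $\xi$.

\begin{lemma}\label{pin}
The pinning $W^\xi$ has at most two more arcs than $W$.
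\end{lemma}

\begin{proof}
The inequalities $-\lambda k_1s\le W\le\lambda k_2s$ persist as $s$ increases.
The inequalities $\xi-\lambda k_2(1-s)\le W\le\xi+\lambda k_1(1-s)$ persist as
$s$ decreases. So the set $I$ where $W^\xi=W$ is an interval. If $I$ is empty,
then $W^\xi$ is $L_\xi$ or $U_\xi$ and has two arcs. Otherwise the second pair
of inequalities holds to the left of $I$. One of the first pair must fail there,
the same one throughout by connectedness, and so $W^\xi$ is linear there. The
right side is similar.
\end{proof}

In dimension four and above, an asymptotically cheapest path is a uniform
sawtooth added to a multiple of a Legendre polynomial.

\begin{theorem}\label{sharp}
Consider two smooth flows on $\R^n$, $n\ge4$, with a simple stasis point
satisfying the Kalman condition and $\kappa\ne0$. As $T\to0$,
$$N(T)=\frac{2\,(2n-4)!}{(n-2)!}\sqrt{\frac{2n-3}{3}}\ \,k_1k_2\,|\kappa|\
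T^{3-n}\,\big(1+O(T)\big).$$
\end{theorem}

\begin{proof}
Put $\varphi=-pP_m/(2\kappa)$ and $a=\sqrt3\,\|\varphi\|=\sqrt3\,p/(2|\kappa|)$.
The claim is that $N(T)=(\lambda k_1k_2/a)(1+O(T))$. Note that $1/\lambda\le T$,
and that the last entry of the main term in \eqref{Psi} is
$$\kappa\big(\|w-\varphi\|^2-a^2/3\big).$$

\emph{Lower bound.} As before, it suffices to consider an $N$-cycle of period
exactly $T$. The last equation of $\Psi_T(w)=0$ gives
$(|\kappa|-CT)\|w\|^2\le(p+CT)\|w\|$, so $\|w\|\le C$. Then $z=w-\varphi$
satisfies $\|z\|^2=a^2/3+O(T)$. There are at most $N/2+1$ rising arcs, on which
$z'\ge\lambda k_2-C$, and at most $N/2+1$ falling arcs, on which
$-z'\ge\lambda k_1-C$. Summing \eqref{arc} over the arcs,
$$\frac23a^2+O(T)\le\Big(\frac N2+1\Big)\frac{4a^3}3
\Big(\frac1{\lambda k_2-C}+\frac1{\lambda k_1-C}\Big).$$
Since $k_1+k_2=1$, this gives $N\ge(\lambda k_1k_2/a)(1-CT)$.

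\emph{Upper bound.} Let $\Lambda$ be the $1$-periodic function of mean zero with
slope $k_2$ on $[0,k_1]$ and slope $-k_1$ on $[k_1,1]$. Its mean square is
$(k_1k_2)^2/12$. For $\zeta=(\xi,\alpha_0,\ldots,\alpha_{m-1},\eta)$ in a small
fixed ball about $0\in\R^n$, define a polynomial $\psi$ and a number $h>0$ by
$$\psi=\varphi+\sum_{j<m}\alpha_jP_j,\qquad
\frac{(\lambda hk_1k_2)^2}{12}=\frac{a^2}3+\eta.$$
Then $\lambda h$ is bounded and $h=O(T)$.

On a cell $[ih,(i+1)h]$ the function $\lambda h\Lambda(s/h)$ is the minimum of a
rising and a falling linear function. Add $\psi(ih)$ to the first, add
$\psi((i+1)h)$ to the second, and let $W$ be the new minimum. For small $T$ we
have $|\psi'|<\lambda\min\{k_1,k_2\}$, so $W=\psi+\lambda h\Lambda(0)$ at both
ends of the cell. Thus the cells fit together, and on $[0,1]$ we obtain a zigzag
with at most $2/h+2$ arcs. It depends continuously on $\zeta$ and satisfies
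$$W(s)=\psi(s)+\lambda h\Lambda(s/h)+O(h).$$

Let $w=W^\xi$. Both $W$ and $w$ are uniformly bounded, and they agree except
within $O(1/\lambda)$ of the endpoints. The functions $\Lambda$ and
$\Lambda^2-(k_1k_2)^2/12$ have bounded primitives, so integration by parts gives
$$\langle w,P_j\rangle=\alpha_j+O(T)\quad(j<m),\qquad
\|w-\varphi\|^2=\sum\alpha_j^2+\frac{a^2}3+\eta+O(T).$$
After its last entry is divided by $\kappa$, the vector $\Psi_T(w)$ differs from
$\zeta$ by at most $C(|\zeta|^2+T)$. For small $T$, Brouwer's theorem gives a
zero in the ball $|\zeta|\le2CT$. By Lemma~\ref{pin} the corresponding cycle has
at most $2/h+4$ switches. Since $\eta=O(T)$, this number is
$(\lambda k_1k_2/a)(1+O(T))$.
\end{proof}

For $n=3$ the switching number is bounded by Theorem~\ref{upper}. Bressan
\cite{bressan} described the generic time-optimal stabilizing controls near such
a point. The next theorem concerns the fewest switches in an exact return. It
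shows that no bound holds uniformly over generic pairs of flows.

\begin{theorem}\label{three}
Consider two smooth flows on $\R^3$ with a simple stasis point satisfying the
Kalman condition. Put
$$\nu=2k_1k_2\kappa+\tfrac12(k_2-k_1),$$
and suppose $|\nu|\notin\{\frac32,\frac52,\frac72,\ldots\}$. Let $j$ be the least
integer with $j\ge2$ and $|\nu|<j+\frac12$. Then $N(T)=2j$ for all small $T$.
\end{theorem}

\begin{proof}
Here $\lambda=1$, zigzags starting at $0$ are uniformly bounded, and \eqref{Psi}
reads
$$\Psi_T(w)=\Big(w(1),\ \int_0^1w,\ \Delta(w)\Big)+O(T),\qquad
\Delta(w)=\kappa\|w\|^2-\langle w,s-\tfrac12\rangle.$$
Call a zigzag \emp{balanced} if $w(0)=w(1)=\int_0^1w=0$. For $0<\sigma<k_2$,
clearing denominators shows that
\begin{equation}\label{algebra}
\sigma\Big(\frac{i}{k_2-\sigma}+\frac{i+1}{k_1+\sigma}\Big)\ge1
\quad\Longleftrightarrow\quad\sigma\ge\frac{k_1k_2}{i+k_1},
\end{equation}
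with equality on one side exactly when there is equality on the other.

\emph{The extreme zigzags.} For $i\ge1$ take $\sigma=k_1k_2/(i+k_1)$. Let $z$
start at $\sigma/2$ and move back and forth between $\pm\sigma/2$, falling $i+1$
times with slope $-(k_1+\sigma)$ and rising $i$ times with slope $k_2-\sigma$.
By \eqref{algebra} this takes time $1$. So $w_i^+=z+\sigma(s-\frac12)$ is a
balanced zigzag with $2i+1$ arcs. Expanding $\|z\|^2=\sigma^2/12$ gives
$\langle w_i^+,s-\frac12\rangle=\|w_i^+\|^2/(2\sigma)$. Exchanging $k_1$ and
$k_2$ in this construction and changing the sign gives a second balanced zigzag
$w_i^-$, which starts by rising. We obtain
\begin{equation}\label{extreme}
\Delta(w_i^\pm)=\Big(\nu\mp\big(i+\tfrac12\big)\Big)\frac{\|w_i^\pm\|^2}{2k_1k_2}.
\end{equation}

\emph{Upper bound.} By \eqref{extreme}, $\Delta(w_j^+)<0<\Delta(w_j^-)$. Remove
the first and last arcs of $w_j^\pm$ and prolong their neighbors to the ends of
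$[0,1]$. This gives zigzags $W_\pm$ with $2j-1$ arcs whose pinnings at $\xi=0$
are $w_j^\pm$.

The zigzags with at most $2j-1$ arcs form a path-connected set. Indeed, each can
be deformed to a line by shrinking arcs, and a rising line can be deformed to a
falling one through zigzags with two arcs. So we may join $W_+$ to $W_-$ in this
set by a family $W_\theta$, $0\le\theta\le1$.

As the constant $\mu$ increases, $(W_\theta+\mu)^\xi$ moves continuously and
monotonically from $L_\xi$ to $U_\xi$. Also $\int L_0<0<\int U_0$. So for small
$\xi$ and $\alpha$, exactly one function in this family has integral $\alpha$.
Call it $w(\xi,\alpha,\theta)$. By uniqueness and compactness it is continuous in
its parameters, and $w(0,0,0)=w_j^+$, $w(0,0,1)=w_j^-$.

On a box $|\xi|,|\alpha|\le\delta$, $0\le\theta\le1$, we have
$\Psi_T(w)=(\xi,\alpha,\Delta(w))+O(T)$. Choose $\delta$ small and then $T$
small. Each entry then has opposite signs on the corresponding pair of faces, and
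the Poincar\'e--Miranda theorem gives a zero. By Lemma~\ref{pin} its zigzag has
at most $2j+1$ arcs. A cycle of two flows has an even number of switches, so
$N(T)\le2j$.

\emph{Lower bound.} A short cycle must switch, since $b_1,b_2\ne0$. Suppose that
for some $1\le i<j$ there are $2i$-cycles through $0$ with periods tending to
zero. A subsequence of their zigzags converges to a balanced zigzag $w$ with at
most $2i+1$ arcs and $\Delta(w)=0$.

If $i=1$, the periodic extension of $w$ has one rise and one fall per period. It
has mean zero, so it vanishes exactly at their midpoints. Thus $w$ is $w_1^+$ or
$w_1^-$. Then \eqref{extreme} forces $|\nu|=\frac32$, which is excluded.

If $i\ge2$, the choice of $j$ gives $|\nu|>i+\frac12$. Exchanging the flows
changes the signs of $\kappa$ and $\nu$, so we may assume $\nu>i+\frac12$. This
says that $2k_1k_2\kappa>i+k_1$. Hence $\sigma=1/(2\kappa)$ satisfies
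$$0<\sigma<\frac{k_1k_2}{i+k_1}<k_2.$$
Put $z=w-\sigma(s-\frac12)$ and $a=\sigma/2$. Then $z(0)=a$, and $\Delta(w)=0$
gives $\|z\|^2=a^2/3$. If the first arc rises, then $a^2-z^2\le0$ on it, and we
discard it. At most $i$ rising and $i+1$ falling arcs remain. Summing
\eqref{arc} over them gives
$$\frac23a^2\le\frac{4a^3}3\Big(\frac i{k_2-\sigma}+\frac{i+1}{k_1+\sigma}\Big).$$
By \eqref{algebra} this means $\sigma\ge k_1k_2/(i+k_1)$, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three Questions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

For three generic flows, Theorem~\ref{generic} shows that $N(T)$ stays bounded as
$T\to0$ if $n\le8$, and is unbounded if $n\ge13$. What is the least dimension in
which it is generically unbounded?

For $r\ge3$ and $d\ge1$, does $T^dN(T)$ generically converge? If so, which loops
take the place of the sawtooth in Theorem~\ref{sharp}?

When $\kappa=0$, brackets of higher order come into play. For two real-analytic
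flows satisfying the Kalman condition, is $N(T)$ always comparable to a rational
power of $T$?

\end{document}
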